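# Lower Bounds for $L_1$-norm Support Vector Machine Coefficients of Growing Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Wang and Wu (2016) bound the $L_2$ error of the $L_1$-norm support vector machine (SVM) coefficients by $O_p(\sqrt{q\log p/n})$, where $q$ of the $p$ population coefficients $\beta^*$ are nonzero. We show that this rate does not extend to long coefficient vectors. With their tuning parameter and $q\log p=O(n)$, it fails under every distribution with bounded features and bounded margin density once $\|\beta^*\|_1/\sqrt q\to\infty$. Their signal condition forces this when $q\gtrsim n^{1/3}$.

We then determine the best attainable error in a well-conditioned Gaussian probit model. The signal has norm $R\to\infty$ and is spread over its support, and we assume $q\ge\log^4 n$, $q\log p=o(n)$ and $p\ge n^{2-o(1)}$. The optimally tuned $L_1$-norm SVM has error of order $\min\{R,R^{5/2}\sqrt{q\log p/n}\}$, and no symmetric convex penalty vanishing only at zero improves this order. If also $\log p/\log n\to\infty$ and $R^3q\log p=o(n)$, we find the exact leading constant. In the model that Peng, Wang and Wu use to illustrate their bound, the error diverges for every tuning parameter, while one suitably tuned non-convex reweighting step is consistent.

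**Keywords:** $L_1$-norm SVM, lower bound, probit model, shrinkage bias, non-convex penalty, ultra-high dimension

## 1. Introduction

The coefficients of a linear SVM are often read as measures of feature importance, so their accuracy matters apart from that of the classifier. Koo et al. (2008) studied them in fixed dimension. Peng, Wang and Wu (2016), hereafter PWW, gave the near-oracle bound $\sqrt{q\log p/n}$ for the $L_1$-norm SVM in ultra-high dimension. They used it to initialize the non-convex algorithm of Zhang et al. (2016). Their Figure 1 illustrates the bound in a probit model with $\lfloor n^{1/3}\rfloor$ coefficients of constant size, so the norm of the coefficient vector grows with $n$. This paper asks whether the bound can hold in such a setting.

Later upper bounds for Lipschitz losses rely on curvature or Bernstein conditions and refine the logarithmic factor (Alquier et al., 2019; Dedieu, 2019). For Gaussian features, Kolleck and Vybíral (2017) and Matsumoto and Mazumdar (2025) estimate the direction of a sparse classifier. Stojanovic et al. (2022) give tight directional bounds for the hard-margin $L_1$-norm SVM. In unpenalized logistic regression, the risk is known to be much flatter along a strong signal than across it (Kuchelmeister and van de Geer, 2024; Chardon et al., 2024).

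The closest lower bounds concern least squares. Bellec (2018) separates the noise barrier of a weak convex penalty from the bias of a strong one, and this distinction guides our analysis. Celentano and Montanari (2022) find a barrier for convex penalties when $p$ is proportional to $n$. To our knowledge, no earlier work gives a matching lower bound for penalized SVM coefficients of growing norm.

Our starting point is that the hinge risk has curvature $f/\|\beta^*\|_2^2$ or less along its own minimizer, where $f$ is the density of the margin at one. The penalty pushes in this direction. This yields a lower bound for every distribution with bounded features and bounded margin density, provided the tuning parameter dominates the noise.

Smaller tuning parameters are the main difficulty. They admit noise features, and overfitting can inflate coefficients (Sur and Candès, 2019), so the two biases might cancel. We rule this out in the Gaussian probit model, under conditions (B1)–(B3) below, for all symmetric convex penalties that vanish only at zero. The proof uses Gordon's comparison inequality, as do Stojanovic et al. (2022). Its new step combines a rearrangement of the coefficients with an inequality for truncated margins.

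Section 2 fixes notation and Section 3 states the error bounds. Section 4 treats one step of non-convex reweighting. Section 5 returns to the example of PWW and Section 6 concludes. The proofs are in the appendices.

## 2. Penalized support vector machines

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, with both classes having positive probability. We study the minimizers $(\hat b,\hat\beta)$ of

$$
L_n(b,\beta)+\lambda J(\beta),\qquad L_n(b,\beta)=\frac1n\sum_{i=1}^n\{1-Y_i(b+X_i^T\beta)\}_+ . \tag{1}
$$

The $L_1$-norm SVM has $J=\|\cdot\|_1$. We call $J:\mathbb R^p\to[0,\infty)$ *admissible* if it is convex, invariant under permutations and sign changes, and zero exactly at the origin. The ridge, elastic net and Slope penalties are examples.

Let $(b^*,\beta^*)$ minimize $EL_n$, with minimum $L^*$. Write $T$ for the support of $\beta^*$, $q=|T|$ and $B=\|\beta^*\|_1$. The population margin is $m^*=Y(b^*+X^T\beta^*)$, and $f$ is its density at one. The $L_2$ error means $\|(\hat b-b^*,\hat\beta-\beta^*)\|_2$. The first-order condition for $(b^*,\beta^*)$ gives

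$$
E\{m^*I(m^*\le1)\}=0,\qquad L^*=P(m^*\le1). \tag{2}
$$

We refer to the following conditions of PWW, whose constants do not depend on $n$.

- **(A1)** The class densities are continuous with common support, and $|X_j|\le M$. We take $M\ge1$.
- **(A2)** $q=O(n^{c_1})$ with $0\le c_1<1/2$.
- **(A4)** The Hessian $H$ of $EL_n$ at $(b^*,\beta^*)$ satisfies $v^THv\ge M_2\|v\|_2^2$ on a cone that contains all vectors supported on the intercept and $T$.
- **(A5)** $\min_{j\in T}|\beta_j^*|\ge M_3n^{-(1-c_2)/2}$ with $2c_1<c_2\le1$.
- **(A6)** Given either class, the density of $m^*$ is bounded away from zero and infinity near one.

Their tuning parameter is

$$
\lambda=c\sqrt{2A\log p/n},\qquad c>1,\quad A>M^2. \tag{3}
$$

## 3. Error bounds for coefficients of growing norm

### 3.1 Preliminaries

**Lemma 1** *Under (A1) and (A6), $v=(b^*,\beta^*)$ satisfies $v^THv=f$. Hence (A4) implies $\|\beta^*\|_2=O(1)$, and (A2), (A4) and (A5) together imply $q=o(n^{1/3})$.*

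The conditions of PWW therefore cannot all hold when $n^{1/3}\lesssim q\ll n^{1/2}$. We next show that their conclusion fails in this range as well, so weakening (A4) cannot help.

### 3.2 A lower bound for general distributions

**Theorem 2** *Assume (A1) and $B\ge1$. Suppose the density of $m^*$ is at most $\bar f$ on $[1,1+t_0]$, where $0<t_0\le1$. Put $\mu=\min\{t_0/2,\ \lambda B/(4\bar f)\}$.*

*(a) With probability at least $1-2(p+1)e^{-n\lambda^2/(2M^2)}-e^{-n\lambda^2/(288M^2)}$, every $L_1$-norm SVM solution satisfies*

$$
|\hat b-b^*|+\|\hat\beta_T-\beta_T^*\|_1\ge\frac{\mu B}4=\min\Big\{\frac{t_0B}{8},\frac{\lambda B^2}{16\bar f}\Big\}.
$$

*(b) If also (A6) holds, $\bar f$ and $t_0$ are fixed, $p\to\infty$ and $\lambda$ is given by (3), then $\|\hat\beta_T-\beta_T^*\|_1\ge\mu B/5$ with probability tending to one.*

The theorem places no condition on the correlations between features.

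**Corollary 3** *In Theorem 2, let $\bar f$ and $t_0$ be fixed, $p\to\infty$, $q\log p=O(n)$, and let $\lambda$ be given by (3). If $B/\sqrt q\to\infty$, the $L_2$ error divided by $\sqrt{q\log p/n}$ tends to infinity in probability. Under (A6), so does $\max_{j\le p}|\hat\beta_j-\beta_j^*|/\lambda$. The condition $B/\sqrt q\to\infty$ follows from (A2) and (A5) whenever $q\gtrsim n^{1/3}$.*

The second conclusion says that the initialization requirement (14) of PWW also fails.

### 3.3 Regularity conditions for the probit model

To treat every tuning parameter we use the following extension of Model 4 of PWW. Write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$, and let $K$ be a constant.

- **(B1)** $X\sim N(0,\Sigma)$ and $P(Y=1\mid X)=\Phi(X^T\theta)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$.
- **(B2)** $\theta$ has $q$ nonzero entries, $\|\theta\|_1\ge\sqrt q\|\theta\|_2/K$, and $R=\|\theta\|_\Sigma\to\infty$.
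- **(B3)** $q\ge\log^4n$, $q\log p=o(n)$ and $\liminf\log p/\log n\ge2$.

**Lemma 4** *Assume (B1) and (B2), and let $n$ be large.*

*(a) The population minimizer is unique, $b^*=0$, and $\beta^*$ is a multiple of $\theta$. The multiple tends to $1/y_0$ for an absolute constant $y_0\in(0.8,0.9)$. Moreover $L^*\asymp f\asymp1/R$.*

*(b) Let $\|\beta-\beta^*\|_\Sigma\le d\|\beta^*\|_\Sigma$, with $d$ below a small absolute constant, and put $m=YX^T\beta$. There is $\kappa\in[0,Cd]$ such that*

$$
E(m+0.6s\mid m<1-s)\le\kappa\quad\text{for all }s\ge0,
$$

$$
\kappa\sqrt{P(m<1)}\le\{1+Cd+o(1)\}\,\frac{d f}{\sqrt{L^*}},
$$

*where the $o(1)$ term is uniform in $\beta$ and $d$.*

Part (b) is what prevents cancellation. Noise features mainly correct observations just below the margin, and discounting those observations makes further shrinkage cheaper.

### 3.4 The best error over all tuning parameters

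Define

$$
\lambda_*=\sqrt{\frac{2L^*\log p}{n}},\qquad \delta_n=\frac{\lambda_*B}{f}\asymp R^{3/2}\sqrt{\frac{q\log p}{n}},
$$

and the relative error

$$
\mathcal E(b,\beta)=\frac{(b^2+\|\beta-\beta^*\|_\Sigma^2)^{1/2}}{\|\beta^*\|_\Sigma}.
$$

The $L_2$ error is within constant factors of $R\,\mathcal E$. Our main result is the following.

**Theorem 5** *Assume (B1)–(B3) and fix $\iota\in(0,1/4)$. There is $d_0=d_0(\iota,K)>0$ with the following property. For every nonrandom sequence of admissible penalties, with probability tending to one, all minimizers of (1) for all $\lambda>0$ satisfy*

$$
\mathcal E(\hat b,\hat\beta)\ge\min\Big\{d_0,\ \Big(1-\frac{\log n}{\log p}-\iota\Big)\delta_n\Big\}.
$$

The penalty may be designed with knowledge of $\theta$ and $\Sigma$. The tuning parameter may depend on these and on the data.

**Theorem 6** *Assume (B1)–(B3) and $\delta_n\to0$. For any fixed $c>1$, the $L_1$-norm SVM with $\lambda=c\lambda_*$ satisfies*

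$$
|\hat b|+\|\hat\beta-(1-c\delta_n)\beta^*\|_2=o_p(R\delta_n).
$$

A very large $\lambda$ gives $\hat\beta=0$ and, when both classes are observed, $|\hat b|\le1$. Using this along subsequences where $\delta_n$ stays away from zero, we obtain under (B1)–(B3)

$$
\inf_{\lambda>0}\|(\hat b,\hat\beta-\beta^*)\|_2\ \asymp_p\ \min\Big\{R,\ R^{5/2}\sqrt{\frac{q\log p}n}\Big\} \tag{4}
$$

for the $L_1$-norm SVM. If $\delta_n\to0$ and $\log p/\log n\to\infty$, the constants match:

$$
\inf_{\lambda>0}\mathcal E(\hat b,\hat\beta)=\{1+o_p(1)\}\,\frac{\|\beta^*\|_1}{f}\sqrt{\frac{2L^*\log p}{n}}.
$$

In that case no admissible penalty improves on the $L_1$ penalty even by a constant factor.

## 4. Application to non-convex penalized SVM

The local linear approximation of Zou and Li (2008) removes the leading bias. Let $\hat\beta$ be the estimator of Theorem 6. Take one step for the MCP (Zhang, 2010) with concavity parameter $\|\hat\beta\|_2$, that is, minimize

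$$
L_n(b,\beta)+\sum_{j=1}^p\Big(\lambda-\frac{|\hat\beta_j|}{\|\hat\beta\|_2}\Big)_+|\beta_j| . \tag{5}
$$

This is a second linear program on the same data.

**Theorem 7** *Under the conditions of Theorem 6, and with the same $\lambda$, every minimizer of (5) has $L_2$ error $O_p(R^{3/2}\sqrt{q\log p/n})=o_p(1)$.*

This improves on every admissible penalty by a factor of order at least $R$. It needs no lower bound on the smallest nonzero coefficient.

## 5. The probit example revisited

**Corollary 8** *In (B1), let $\Sigma_{ij}=0.4^{|i-j|}$ and let $\theta$ have $q$ leading entries equal to $1.1$ and all others zero. Assume (B3). The optimally tuned $L_1$-norm SVM is $L_2$-consistent if and only if $q=o\{(n/\log p)^{2/7}\}$. This condition is necessary for every admissible penalty. The estimator (5) is consistent whenever $q=o\{(n/\log p)^{2/5}\}$.*

Figure 1 of PWW uses this model with $q=\lfloor n^{1/3}\rfloor$ and $p=0.1n^2$. The exponent $1/3$ lies between $2/7$ and $2/5$, and the rates are as follows.

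| Quantity | Order |
|---|---|
| Reference curve $\sqrt{q\log p/n}$ | $n^{-1/3}\sqrt{\log n}$ |
| Error of the optimally tuned $L_1$-norm SVM | $n^{1/12}\sqrt{\log n}$ |
| Error of (5) | at most $n^{-1/12}\sqrt{\log n}$ |

**Remark 1.** PWW use one symbol for the probit parameter and the hinge risk minimizer. Our target is the latter, as in their Theorem 4. Our statements are asymptotic and make no claim about the values they plot at finite $n$.

## 6. Conclusion and discussion

For bounded features and bounded margin density, the near-oracle rate with the tuning (3) requires $\|\beta^*\|_1=O(\sqrt q)$ when $q\log p=O(n)$. Under (B1)–(B3), neither retuning nor another admissible penalty restores that rate.

In Theorem 6 the leading error is a common rescaling of the coefficients, which affects their magnitudes but not the classification rule. Theorem 5 uses Gaussian features, and its constant differs from that of Theorem 6 by a factor of two when $p\asymp n^2$. The tuning in Theorems 6 and 7 involves the unknown $L^*$. We do not claim that the rate in Theorem 7 is optimal.

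## Appendix A: Technical Proofs

**Proof of Lemma 1.** Since $H=E\{\delta(1-m^*)(1,X^T)^T(1,X^T)\}$, with $\delta$ the Dirac function, we have $v^THv=E\{\delta(1-m^*)m^{*2}\}=f$. Thus $M_2\|\beta^*\|_2^2\le f=O(1)$. Condition (A5) then gives $q=O(n^{1-c_2})$. With (A2), $q^3=O(n^{1-c_2+2c_1})=o(n)$. ∎

**Proof of Theorem 2.** (a) We have $|b^*|\le1+MB$. Otherwise one class would have all margins above one and the other all below, contradicting optimality of the intercept. Hence $|m^*|\le3MB$.

Consider $\{1-(1-\mu)m^*\}_+-(1-m^*)_+$. Its absolute value is at most $3M\mu B$. By (2), its mean is

$$
E\big[\{1-(1-\mu)m^*\}_+I(m^*>1)\big]\le\frac{\bar f\mu^2}{2(1-\mu)}\le\frac{\lambda\mu B}4 .
$$

By Hoeffding's inequality, its sample mean is at most $\lambda\mu B/2$ except with probability $e^{-n\lambda^2/(288M^2)}$. Multiplying $(b^*,\beta^*)$ by $1-\mu$ lowers the penalty by $\lambda\mu B$. The minimum of (1) is therefore at least $\lambda\mu B/2$ below its value at $(b^*,\beta^*)$.

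Put $(S_0,S)=-n^{-1}\sum_iI(m_i^*\le1)Y_i(1,X_i)$, $\Delta_0=\hat b-b^*$ and $\Delta=\hat\beta-\beta^*$. Convexity gives

$$
\frac{\lambda\mu B}2\le|S_0||\Delta_0|+\|S\|_\infty\|\Delta\|_1+\lambda\|\Delta_T\|_1-\lambda\|\Delta_{T^c}\|_1 . \tag{6}
$$

The score has mean zero, so all its coordinates are at most $\lambda$ in absolute value except with probability $2(p+1)e^{-n\lambda^2/(2M^2)}$. This proves (a).

(b) If $\Delta_0>M\|\Delta\|_1+t$ with $t>0$, optimality of $\hat b$ forces

$$
\#\{i:Y_i=-1,\ m_i^*\le1+t\}\le\#\{i:Y_i=1,\ m_i^*<1-t\}.
$$

The two sides have equal means at $t=0$. By (A6), for small $t$ the left mean exceeds the right by a constant times $nt$. Their difference has standard deviation at most $\sqrt n$. The same argument applies to $-\Delta_0$, so $|\Delta_0|\le M\|\Delta\|_1+O_p(n^{-1/2})$.

Also $S_0=O_p(n^{-1/2})=o_p(\lambda)$, and $\|S\|_\infty\le\lambda/c$ with probability tending to one. Thus (6) gives $\lambda\mu B/2\le2\lambda\|\Delta_T\|_1+O_p(1/n)$. Since $n\lambda\mu B\to\infty$, (b) follows. ∎

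**Proof of Corollary 3.** By Theorem 2 and Hölder's inequality, both ratios are at least a constant times $\min\{B/(q\lambda),B^2/q\}$. This diverges because $\lambda\sqrt q=O(1)$. If $q\gtrsim n^{1/3}$, then $c_2>2/3$ and $B^2/q\ge M_3^2qn^{c_2-1}\to\infty$. ∎

**Notation for the probit model.** Put $u=\theta/R$ and $r^*=\|\beta^*\|_\Sigma\asymp R$. For any $\beta$, write

$$
r=u^T\Sigma\beta,\qquad w=\beta-ru,\qquad\sigma=\|w\|_\Sigma .
$$

Let $Z_i=Y_iX_i^Tu$ and $W_i=Y_iX_i-Z_i\Sigma u$. Then $Y_i$, $Z_i$ and $W_i$ are independent. The sign $Y_i$ is uniform, $Z_i$ has density $2\phi(z)\Phi(Rz)$, and $W_i\sim N(0,\Sigma-\Sigma uu^T\Sigma)$. The $i$th margin is $bY_i+rZ_i+W_i^Tw$.

Let $g\sim N(0,I_n)$ and $h\sim N(0,\Sigma)$ be independent of each other and of the data. Write $h_{(1)}\ge\dots\ge h_{(p)}$ for the sorted absolute values of $h$. Set

$$
k=\lceil n\log n\rceil,\qquad\rho=(1-\log n/\log p)^{1/2},
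$$

so that $\liminf\rho\ge2^{-1/2}>0.7$. Through the proof of Theorem 5, constants $C$ depend only on $K$.

**Lemma 9** *With probability tending to one, the following hold.*

*(i) $\|Z\|_2,\|g\|_2\le2\sqrt n$. For every intersection $F$ of two half-spaces of $\mathbb R^3$ and every $\xi\in\{1,Y,Z,g\}$,*

$$
\Big|\sum_i\xi_i1_F(Y_i,Z_i,g_i)-nE(\xi1_F)\Big|\le C(\log n)^{3/2}\sqrt{N_F\vee1},
$$

*where $N_F$ counts the sample points in $F$.*

*(ii) $h_{(1)}\le\sqrt{2\log p}$, $h_{(k)}\ge\{\rho-o(1)\}\sqrt{2\log p}$, $\|h\|_1\ge p/2$ and $|h^Tu|\le\log n$.*

**Proof.** On a class of bounded VC dimension, the relative deviation inequality gives $|N_F-nP(F)|\le C(\sqrt{N_F\log n}+\log n)$ uniformly, with probability tending to one (Boucheron et al., 2005, Theorem 5.1). Apply it to $F\cap\{\pm\xi>y\}$ and integrate over $0\le y\le2\sqrt{\log n}$. With probability tending to one no observation exceeds this range, and the omitted expectations total at most one. The norm bounds follow from the law of large numbers.

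The bound on $h_{(1)}$ is a union bound. Choose $t$ with $pE(|h_1|-t)_+^2=k\log^2p$. Then $t^2\sim2\log(p/n)$. The variable $\|(|h|-t)_+\|_2$ has variance at most $K$ by the Gaussian Poincaré inequality, so it equals $\{1+o_p(1)\}\sqrt k\log p$. If $h_{(k)}\le t$, it would be at most $\sqrt{2k\log p}$. Hence $h_{(k)}>t$.

Finally, $\|h\|_1/p$ has mean $\sqrt{2/\pi}$ and variance at most $K/p$, and $h^Tu\sim N(0,1)$. ∎

For the next lemma and Theorem 5, put

$$
d=\min\{d_0,(\rho^2-\iota)\delta_n\},\quad\mu=d_0d,\quad U=B\sqrt{2\log p},\quad\eta=\iota\mu U/8 .
$$

By (B2), $\eta/(dr^*)\asymp\sqrt{q\log p}$.

For $v\ge0$, let $D_v(x)$ be the Euclidean distance from $x$ to $\mathcal C_v=\{x\in\mathbb R^n:\sum_i(x_i)_+\le v\}$. If $x\notin\mathcal C_v$, then $x$ minus its projection has coordinates $\min\{(x_i)_+,\tau\}$ for some $\tau>0$. Define

$$
x(b,\beta)=\mathbf 1-bY-rZ-\sigma g .
$$

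**Lemma 10** *Let $d_0$ be small and $n$ large, and work on the event of Lemma 9. If $\mathcal E(b,\beta)\le d$ and $D_v(x(b,\beta))-h^Tw\le\eta$, then some $\beta'$ satisfies*

$$
J(\beta')\le J(\beta),\qquad\mathcal E(0,\beta')\le2d,\qquad D_v(x(0,\beta'))-h^Tw'\le-\eta .
$$

**Proof.** *Step 1: the rearrangement.* Replace the $k$ largest absolute entries of $\beta$ by their average. Arrange all entries in the order of $|h|$ and give them the signs of $h$. Call the result $\tilde\beta$, and put

$$
\beta'=(1-\mu)\beta+\mu\tilde\beta .
$$

Since $\tilde\beta$ is an average of signed permutations of $\beta$, we have $J(\beta')\le J(\beta)$ and $\|\tilde\beta\|_2\le\|\beta\|_2$. Hence $\mathcal E(0,\beta')\le(1+Cd_0)d\le2d$.

Let $t,\tilde t,t'$ be the values of $h^Tw$ at $\beta,\tilde\beta,\beta'$, so that $t'=(1-\mu)t+\mu\tilde t$. Put $\ell=\sum_jh_{(j)}|\beta|_{(j)}$, with both sequences decreasing. Chebyshev's sum inequality gives $\ell\ge\|\beta\|_1/2$. Since $\|\tilde\beta\|_\infty\le\|\beta\|_1/k$,

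$$
\|\tilde\beta\|_\Sigma\le\frac{C\ell}{\sqrt k},\qquad
\tilde t\ge\frac{h_{(k)}}{h_{(1)}}\ell-\|\tilde\beta\|_\Sigma|h^Tu|\ge\{\rho-o(1)\}\ell . \tag{7}
$$

Choose a set $T'$ of $q$ indices outside $T$ among the $k$ largest of $|h|$. Exchanging $T$ with $T'$ in the rearrangement inequality gives

$$
\ell\ge h_{(k)}\|\beta_T\|_1+\sum_{j\notin T\cup T'}|h_j\beta_j| .
$$

As $w=\beta$ outside $T$, the last sum is at least $t_+-h_{(1)}\|w_{T\cup T'}\|_1$. By (B2), both $\|w_{T\cup T'}\|_1$ and $\|\beta_T-\beta_T^*\|_1$ are at most $CdB$. Therefore

$$
\ell\ge t_++\{\rho-Cd_0-o(1)\}U. \tag{8}
$$

Write $x=x(b,\beta)$, $x'=x(0,\beta')$, $D=D_v(x)$ and $D'=D_v(x')$. The hypothesis gives $t\ge-\eta$. If $D'=0$, then (7) and (8) give $t'\ge-\eta+0.49\mu U\ge\eta$, and the lemma holds. Assume from now on that $D'>0$.

*Step 2: the cost of shrinking.* Let $a_i=\min\{(x_i')_+,\tau\}$ be the projection residual. Then $D'=\|a\|_2$, and $\alpha=a/D'$ is the gradient of $D_v$ at $x'$. Put $m'=\mathbf 1-x'=r'Z+\sigma'g$ and $N_s=\#\{i:m_i'<1-s\}$. We have

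$$
a^Tm'+0.3\|a\|_2^2=\int_0^\tau\sum_i(m_i'+0.6s)I(m_i'<1-s)\,ds .
$$

For $s>5/2$ every nonzero summand is negative. For $s\le5/2$, Lemmas 4(b) and 9(i), both uniform in $\beta'$, bound the integrand by $\kappa N_s+CR(\log n)^{3/2}\sqrt{N_s}$. Moreover,

$$
\int_0^\tau N_s\,ds=\|a\|_1\le\sqrt{N_0}\,D',\qquad
\int_0^\tau\sqrt{N_s}\,ds=\sum_ja_{(j)}(\sqrt j-\sqrt{j-1})\le\sqrt{1+\log n}\,D'.
$$

Lemma 9(i) also gives $\sqrt{N_0}\le\sqrt{nP(m'<1)}+C(\log n)^{3/2}$, where the probability is evaluated at fixed $\beta'$. Since $\sqrt n f/\sqrt{L^*}=U/\delta_n$ and $R\log^2n=o(U)$, we obtain

$$
\alpha^Tm'+0.3D'\le V,\qquad V=\{\rho^2-\iota+Cd_0+o(1)\}U. \tag{9}
$$

The same integration, with the independence of $Y$ and $(Z,g)$, gives $|\alpha^TY|\le C\log^2n$. Thus $|b\,\alpha^TY|=o(\eta)$.

*Step 3: the balance.* We have

$$
(1-\mu)(x'-x)=(1-\mu)bY+\mu m'-\{r'-(1-\mu)r\}Z-\{\sigma'-(1-\mu)\sigma\}g .
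$$

Both coefficients in braces are at most $\mu\|\tilde\beta\|_\Sigma$ in absolute value. By (7), the last two terms have norm $o(\mu\ell)$. Convexity gives $D'-D\le\alpha^T(x'-x)$, so (9) yields

$$
(1-0.7\mu)D'\le(1-\mu)D+\mu V+o(\eta)+o(\mu\ell).
$$

Since $(1-\mu)D\le t'-\mu\tilde t+\eta$,

$$
(1-0.7\mu)(D'-t')\le\eta+o(\eta)+\mu\big[V-\{\tilde t-0.7t'-o(\ell)\}\big].
$$

By (7), (8) and $\rho-\mu-o(1)\ge0.7$, the expression in braces is at least

$$
\{\rho-\mu-o(1)\}\ell-0.7t_+\ge\{\rho^2-Cd_0-o(1)\}U .
$$

For small $d_0$ the square bracket is therefore at most $-\iota U/2$. Hence $(1-0.7\mu)(D'-t')\le-2\eta$, which proves the lemma. ∎

**Proof of Theorem 5.** We use Gordon's inequality (Gordon, 1985; see Thrampoulidis et al., 2015) in the following form. Let $\xi(x)$, $\zeta(y)$ and $F(x,y)$ be continuous on compact index sets. If $G,g_1,g_2$ have independent standard normal entries, then for every $t$,

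$$
P\Big(\min_x\max_y\{\zeta^TG\xi+F\}<t\Big)\le2P\Big(\min_x\max_y\{\|\xi\|_2g_1^T\zeta+\|\zeta\|_2g_2^T\xi+F\}\le t\Big).
$$

Define

$$
\bar D_v(x)=\max\{\alpha^Tx-v\|\alpha\|_\infty:\ \alpha\ge0,\ \|\alpha\|_2=1\}.
$$

The support function of $\mathcal C_v$ is $v\|\alpha\|_\infty$ for $\alpha\ge0$ and is infinite otherwise. Hence $D_v=(\bar D_v)_+$.

For $z\ge0$, consider the compact convex sets $S_z=\{\mathcal E\le d,\ J\le z\}$ and $S_z'=\{\mathcal E\le2d,\ J\le z\}$. With $W$ the matrix of rows $W_i^T$, put

$$
\Psi(S)=\min_S\bar D_v(\mathbf 1-bY-rZ-Ww),\qquad
\psi(S)=\min_S\{\bar D_v(x(b,\beta))-h^Tw\}.
$$

Condition on a value of $(Y,Z)$ for which the event of Lemma 9 has conditional probability at least $7/8$. The set of such values has probability tending to one. We claim that

$$
\begin{aligned}
P\{\Psi(S_z)<\eta/2\}&\le2P\{\psi(S_z)\le\eta/2\},\\
P\{\Psi(S_z')\ge0\}&\le2P\{\psi(S_z')\ge-\eta/2\}.
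\end{aligned}\tag{10}
$$

The first line is Gordon's inequality. For the second, homogeneity lets us normalize $\alpha$ to the simplex without changing the sign of the inner maximum. By the minimax theorem, $\Psi(S_z')\ge0$ implies that a single $\alpha$ makes the objective nonnegative on all of $S_z'$. Renormalize this $\alpha$ to the sphere, apply Gordon's inequality to the negative of the objective, and use $\max\min\le\min\max$.

Fix $v$ and $z$, and suppose $\psi(S_z)\le\eta$. If no point of $S_z$ has $x(b,\beta)\in\mathcal C_v$, then $\bar D_v=D_v$ there, and Lemma 10 applies to a minimizer. Otherwise choose such a point as a measurable function of $g$. Given $g$, its value of $h^Tw$ is centered normal with variance at most $(dr^*)^2=o(\eta^2)$. It therefore meets the hypothesis of Lemma 10 except with probability $o(1)$. Consequently

$$
P\{\psi(S_z)\le\eta,\ \psi(S_z')>-\eta\}\le1/4 .
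$$

So either $P\{\psi(S_z)>\eta\}\ge1/2$ or $P\{\psi(S_z')\le-\eta\}\ge1/4$. Both values of $\psi$ are $Cdr^*$-Lipschitz in $(g,\Sigma^{-1/2}h)$. By Gaussian concentration and (10), at least one of

$$
\mathcal A_z=\{\Psi(S_z)<\eta/2\},\qquad\mathcal B_z=\{\Psi(S_z')\ge0\}
$$

has probability at most $e^{-c'q\log p}$, where $c'=c'(\iota,K)>0$. This is trivially true when $S_z$ is empty.

Split the levels $z$ into two groups according to which bound holds. The events $\mathcal A_z$ increase with $z$ and the events $\mathcal B_z$ decrease, so each group gives a nested family. Hence

$$
P\Big\{\bigcup_{z\ge0}(\mathcal A_z\cap\mathcal B_z)\Big\}\le2e^{-c'q\log p}.
$$

Take a union bound over the multiples $v$ of $\eta/4$ in $[0,n]$. Since $\eta\ge n^{-1/2}$, there are $O(n^{3/2})$ of them, and the total probability tends to zero.

It remains to show that a minimizer of (1) with $\mathcal E\le d$ produces one of these events. Such a minimizer has $z=J(\hat\beta)>0$. Comparison with the zero vector gives $nL_n(\hat b,\hat\beta)\le n$; round this loss down to a grid point $v$. As $\bar D_v$ is 1-Lipschitz in $v$, the event $\mathcal A_z$ holds.

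If $\mathcal B_z$ failed, some point with $J\le z$ would have $\bar D_v<0$ at its hinge residuals. Shrinking its slopes slightly would keep its total loss at most $v$ and make its penalty smaller than $z$. This contradicts optimality for any $\lambda>0$. Hence $\mathcal B_z$ holds too. ∎

For the upper bounds, assume $\delta_n\to0$ and let $\lambda=c\lambda_*$. Constants may now depend on $c$. Put $\vartheta=\lambda\sqrt q$. Then

$$
\delta_n\asymp R^2\vartheta,\qquad R\vartheta\to0,\qquad n\vartheta\gg q\log p,\qquad\vartheta\gg(nR)^{-1/2}. \tag{11}
$$

Consider objectives $Q(b,\beta)=L_n(b,\beta)+\sum_j\lambda_j|\beta_j|$. We require $0\le\lambda_j\le\lambda$ for all $j$, and $\lambda_j\ge\lambda'=(\lambda+\lambda_*)/2$ outside a set $F\supset T$ of size at most $C_1q$, where $C_1$ is fixed.

**Lemma 11** *There are $\gamma,C>0$ such that, with probability tending to one, the following holds for all such $Q$ and all $|r/r^*-1|\le\gamma$. If $u^T\Sigma w=0$ and $Q(b,ru+w)\le Q(0,ru)$, then*

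$$
(b^2+\sigma^2)^{1/2}\le CR\vartheta,\qquad Q(b,ru+w)\ge Q(0,ru)-CR\vartheta^2 .
$$

**Proof.** Condition on $Z$ and order the observations by it. With probability tending to one, each set $\{i:rZ_i\le1\}$ is an initial segment of length at most $(1+C\gamma)nL^*$. Put $\lambda''=(\lambda+3\lambda_*)/4$. The maximal inequality for sub-Gaussian sums bounds all the corresponding sums of $Y_i$ and $W_{ij}$ by $n\lambda''$ in absolute value, except with probability

$$
2(p+1)\,p^{-(\lambda''/\lambda_*)^2/(1+C\gamma)}.
$$

This tends to zero for small $\gamma$.

Write $e_i=bY_i+W_i^Tw$ and $\xi=(b^2+\sigma^2)^{1/2}$. Applying convexity to the terms with $rZ_i\le1$ gives

$$
Q(b,ru+w)-Q(0,ru)\ge\Gamma-C\vartheta\xi+(\lambda'-\lambda'')\|w_{F^c}\|_1, \tag{12}
$$

where $\Gamma=n^{-1}\sum_{rZ_i>1}(1-rZ_i-e_i)_+\ge0$. Under the hypothesis, $\|w\|_1\le C\sqrt q\,\xi$ and $\Gamma\le C\vartheta\xi$.

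When $\xi=1$, symmetry gives $E(-e_i)_+=E|e_i|/2\ge1/(2\sqrt\pi)>0.28$. Take a block of $N\ge n\vartheta$ consecutive observations. Consider the largest deviation of the block average of $(-e_i-1/8)_+$ from its mean, over $\xi=1$ and $\|w\|_1\le C\sqrt q$. By symmetrization and contraction, its expectation is at most $C\sqrt{q\log p/N}=o(1)$.

This deviation is $N^{-1/2}$-Lipschitz in the underlying standard Gaussian variables, and it changes by at most $2/N$ with each $Y_i$. It therefore exceeds $0.03$ with probability at most $2e^{-N/C}$. A union bound over the at most $n^2$ blocks shows that all these averages are at least $1/8$.

By Lemma 9(i) and (11), the block $\{i:1<rZ_i\le1+C_2R\vartheta\}$ has at least $C_2n\vartheta/C$ elements. If $\xi\ge8C_2R\vartheta$, it follows that $\Gamma\ge C_2\vartheta\xi/(8C)$. For large $C_2$ this contradicts $\Gamma\le C\vartheta\xi$. This proves the first bound, and (12) gives the second. ∎

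**Proof of Theorem 6.** Let $Q_0(r)=Q(0,ru)$, and let $Q_1(r)$ be the minimum of $Q$ subject to $u^T\Sigma\beta=r$. Both are convex. By Lemma 11, they differ by at most $CR\vartheta^2$ when $|r/r^*-1|\le\gamma$.

By (14) below, the density of $m^*$ at $1+o(1)$ is $\{1+o(1)\}f$, and $E\{m^{*2}I(m^*\le2)\}\le C/R$. Together with (2), this gives for every nonrandom $t\to0$

$$
r^*Q_0'\{(1-t)r^*\}=\sum_j\lambda_j|\beta_j^*|-\{1+o(1)\}ft+O_p\{(nR)^{-1/2}\}, \tag{13}
$$

where the remainder does not depend on the weights.

For the $L_1$ penalty, the first term is $cf\delta_n$. Fix $\epsilon>0$. By (11), (13) and convexity, moving from $t=(c\pm\epsilon)\delta_n$ to $t=(c\pm2\epsilon)\delta_n$ raises $Q_0$ by at least $\epsilon^2f\delta_n^2/2$. This is of order $R^3\vartheta^2\gg R\vartheta^2$, so $Q_1$ rises too. Hence

$$
\hat r=\{1-c\delta_n+o_p(\delta_n)\}r^*.
$$

Lemma 11 bounds the remaining components by $CR\vartheta=o(R\delta_n)$. ∎

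**Proof of Theorem 7.** Put $\hat u=\hat\beta/\|\hat\beta\|_2$ and $\bar u=u/\|u\|_2$. The preceding proof gives $\|\hat u-\bar u\|_2\le C\lambda\sqrt q$. Hence at most $Cq$ indices outside $T$ have $|\hat u_j|>\lambda-\lambda'$. Lemma 11 is uniform in the weights, so it applies to (5). Also

$$
\sum_j\lambda_j|\beta_j^*|\le CR\lambda\sum_{j\in T}(\lambda+|\hat u_j-\bar u_j|)\le CR\vartheta^2=o(\vartheta).
$$

Apply (13) at $t=\pm C_3R\vartheta$, where $f|t|\asymp C_3\vartheta$ dominates the other terms. Moving from $t$ to $2t$ raises $Q_0$ by at least $C_3^2R\vartheta^2/C$. For large $C_3$, it raises $Q_1$ as well. Every minimizer therefore has $|r-r^*|\le CR^2\vartheta\asymp\delta_n$. Lemma 11 bounds its other components by $CR\vartheta$. ∎

**Proof of Corollary 8.** The eigenvalues of $\Sigma$ lie in $[3/7,7/3]$. Thus $R\asymp\sqrt q$ and $\delta_n\asymp q^{5/4}\sqrt{\log p/n}$. Apply (4) and Theorems 5 and 7. ∎

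## Appendix B: The Population Hinge Risk in the Probit Model

**Proof of Lemma 4.** For $r>0$, Gaussian conditioning shows that $m=YX^T\beta$ has density

$$
y\mapsto\frac2{\|\beta\|_\Sigma}\phi\Big(\frac y{\|\beta\|_\Sigma}\Big)\Phi\Big(\frac y\nu\Big), \tag{14}
$$

where

$$
\nu=\|\beta\|_\Sigma\sqrt\zeta,\qquad\zeta=R^{-2}+(1+R^{-2})\sigma^2/r^2 .
$$

Let $e_\zeta(y)$ be the mean of the density proportional to $\Phi(z)e^{-\zeta z^2/2}$ on $z<y$. Then $E(m\mid m<y)=\nu e_\zeta(y/\nu)$. The function $e_\zeta(y)$ is smooth for $\zeta$ near zero and has positive derivative in $y$.

*The limit $\zeta=0$.* Put $\omega(y)=y+\phi(y)/\Phi(y)>0$. Integration gives

$$
e_0(y)=\tfrac12\{y-1/\omega(y)\}.
$$

Its root $y_0$ solves $y\omega(y)=1$. Since $0.8\,\omega(0.8)<0.94$ and $0.9\,\omega(0.9)>1.10$, we have $y_0\in(0.8,0.9)$.

The function $\omega$ is increasing and convex (Sampford, 1953), with $\omega'=1-(\omega-y)\omega$. In particular $e_0'(y_0)=y_0^2$. On $[0,y_0]$,

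$$
-(1/\omega)'\ge\omega'(0)\,y_0^2=(1-2/\pi)y_0^2>0.22 .
$$

For $y\le0$ we have $1/\omega\ge\sqrt{\pi/2}>1.25$. Adding the inequalities $1/\omega\ge\omega-y$ and $1/\omega\ge2-\omega$ also gives $1/\omega\ge1-y/2$. Averaging the two bounds yields $1/\omega\ge1.125-y/4$.

Hence $1/\omega(y)\ge y_0+0.22(y_0-y)$ for all $y\le y_0$. Equivalently, $e_0(y)\le0.61(y-y_0)$ there.

*Small $\zeta$.* The root $y_\zeta$ of $e_\zeta$ depends smoothly on $\zeta$, and the chord slopes $e_\zeta(y)/(y-y_\zeta)$ are jointly continuous. For small $\zeta$, compactness gives

$$
e_\zeta(y)\le0.6(y-y_\zeta) \tag{15}
$$

on $[-3/2,y_\zeta]$. For $y\le-3/2$, (15) follows from $e_\zeta(y)\le y\le0.6(y-1)$.

*Part (a).* By the independence of $Y$, $Z$ and $W$, the population gradient vanishes at $(0,r^*u)$ with $r^*=R/y_{R^{-2}}$. The Hessian there has quadratic form $f(b^2+r^2/r^{*2}+\sigma^2)$. This is positive definite, so the minimizer is unique. From (14),

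$$
f\sim\frac{2\phi(0)\Phi(y_0)\,y_0}{R},\qquad L^*\sim\frac{2\phi(0)\Phi(y_0)}{y_0R},\qquad\frac f{L^*}\to y_0^2 .
$$

*Part (b).* We have $0\le\zeta-R^{-2}\le Cd^2$ and $\nu\ge(1-d)r^*/R$. Thus $\nu y_\zeta\ge1-d-Cd^2$. If $\nu y_\zeta\ge1$, then (15) gives the claim with $\kappa=0$.

Otherwise $1/\nu=y_0+O(d)+o(1)$, and (14) gives $P(m<1)=\{1+O(d)+o(1)\}L^*$. Let $\chi$ be the maximum of $e_\zeta'$ on $[y_\zeta,1/\nu]$. Then $\chi=y_0^2+O(d)+o(1)>0.6$. Together with (15), this gives

$$
e_\zeta(y)\le\chi(1/\nu-y_\zeta)+0.6(y-1/\nu)\qquad\text{for all }y\le1/\nu .
$$

Set $y=(1-s)/\nu$ and multiply by $\nu$. Both claims follow with $\kappa=\chi(1-\nu y_\zeta)\le\chi(d+Cd^2)$. ∎
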